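\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\shc}{\operatorname{shc}}

\begin{document}

\title{Learning extensively many patterns from random Restricted Boltzmann Machines at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a teacher Restricted Boltzmann Machine with $N$ Boolean visible units, $\alpha N$ hidden units and independent random weights. The priors of the hidden units and of the weights range from Boolean to Gaussian. For every fixed positive load and temperature, we determine when a student can recover the individual patterns with average overlap arbitrarily close to one. This is possible if and only if the hidden units are not Gaussian or the weights are Boolean, and then order $N$ independent equilibrium examples are necessary and sufficient. If the hidden units are not Gaussian, any fixed overlap below one can also be reached in polynomial time from polynomially many examples, with an exponent that depends on the parameters and on the accuracy. The proofs are rigorous and cover the paramagnetic, spin glass and retrieval phases alike. They determine the order of the required training set size, but not its prefactor.
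\end{abstract}

\maketitle

Training a generative network on unlabelled data is useful to the extent that its weights come to represent the features from which the data were built. Guarantees of this kind are scarce once the network has hidden units. The likelihood is not concave, different weights can produce similar data, and at low temperature the data come from states whose structure is largely unknown. The \textit{Restricted Boltzmann Machine} (RBM) \cite{smol} is the simplest network with all three difficulties. In the \textit{teacher-student} scenario, where one machine supplies examples to another, they lead to two precise questions: how many examples determine the teacher's features, and can the student compute them in a reasonable time?

We work with the family of machines introduced by Barra, Genovese, Sollich and Tantari \cite{bgst}, always with Boolean visible units $\s\in\{\pm1\}^N$. For $\Omega\in[0,1]$ let $P_\Omega$ be the law of $\pm\sqrt{1-\Omega}+\sqrt{\Omega}\,g$, with a uniform sign and an independent standard Gaussian $g$. Fix a load $\alpha>0$ and an inverse temperature $\beta>0$, and let $P=\lfloor\alpha N\rfloor$. The teacher's \textit{patterns} are the columns of an $N\times P$ matrix $\xi$ with independent entries of law $P_{\Omega_\xi}$. Its weight matrix is $W=\sqrt{\beta/N}\,\xi$, with columns $w_\mu$. The joint law of the visible units and the hidden units $h\in\mathbb R^P$ is proportional to $e^{\s\cdot Wh}\prod_\mu P_{\Omega_h}(dh_\mu)$, and $\av{\cdot}$ denotes its average at fixed $W$. The visible marginal is the \textit{Generalized Hopfield Model}
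\begin{equation}
G_W(\s)\propto e^{H(\s)},\qquad H(\s)=\sum_{\mu=1}^Pu(x_\mu),\qquad x_\mu=w_\mu\cdot\s,
\end{equation}
where
\begin{equation}
u(x)=\tfrac12\Omega_hx^2+v(x),\qquad v(x)=\log\cosh(\delta_hx),\qquad\delta_h=\sqrt{1-\Omega_h}.
\end{equation}
The usual binary RBM has $\Omega_h=0$, and the standard Hopfield model has $\Omega_h=1$, $\Omega_\xi=0$.

The student knows $\alpha,\beta,\Omega_h,\Omega_\xi$, receives $M$ independent examples from $G_W$, and returns a matrix $W'$. Since the signs and labels of the patterns cannot be observed, we measure its success by the overlap
\begin{equation}
q=\max_{\pi}\frac1P\sum_{\mu=1}^P|e_\mu\cdot e'_{\pi(\mu)}|,\qquad e_\mu=\frac{w_\mu}{|w_\mu|},\quad e'_\mu=\frac{w'_\mu}{|w'_\mu|},
\end{equation}
where $\pi$ runs over permutations.

Ref.~\cite{bgst} derived the replica symmetric phase diagram of these machines and located the number of examples at which a single weak pattern becomes detectable (see also \cite{cms}). It argued that the answer is unchanged for $P\ll N$, and asked what happens when $P$ grows with $N$. For a bounded number of hidden units there are now detailed replica calculations \cite{hou,ther} and rigorous asymptotics of training \cite{xu}. Algorithms with guarantees are known for RBMs that satisfy sparsity conditions \cite{bkmm,bb} or whose weights have small $\ell_1$ norm \cite{gkk}. Here the weights are dense and their $\ell_1$ norms are of order $\sqrt N$, so those guarantees are not polynomial. The Sherrington--Kirkpatrick model can be learned at low temperature \cite{ck}, but it has no hidden units to disentangle. Doing so at extensive load is delicate even if a noisy copy of $\xi\xi^T$ is given, as the mean-field and numerical study \cite{bcko} shows.

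The purpose of this paper is to treat the extensive case on the whole phase diagram. Let $\omega=N^{-1/2}\log N$, and call a matrix $W$ \textit{regular} if
\begin{equation}\label{reg}
\|W\|_\op\le B,\qquad\max_{i,\mu}|w_{i\mu}|\le\omega,\qquad\max_{\mu,\nu}|w_\mu\cdot w_\nu-\beta\delta_{\mu\nu}|\le\omega .
\end{equation}
All the priors satisfy $\E e^{t\xi^\mu_i}\le e^{t^2/2}$. By standard sub-Gaussian bounds we can therefore fix $B=B(\alpha,\beta)$ so that the teacher is regular except with probability smaller than any power of $1/N$.

\begin{theorem}\label{t1}
Fix $\alpha,\beta>0$ and $\Omega_h,\Omega_\xi\in[0,1]$.

(a) Suppose that $\Omega_h<1$ or $\Omega_\xi=0$. For every $\eps>0$ there is $\gamma<\infty$ such that, for $M\ge\gamma N$, a sample from the posterior has $\liminf_N\E q\ge1-\eps$. If $\Omega_h<1$, then in addition, for large $N$ and every regular teacher, any maximizer of the likelihood over regular matrices has $q\ge1-\eps$ with probability at least $1-e^{-N^2}$.

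(b) Suppose that $\Omega_h=1$ and $\Omega_\xi>0$. There is $\eps_0>0$ such that every student has $\limsup_N\E q\le1-\eps_0$, however large $M$ is.

(c) In all cases, every student has $\E q\le\sqrt{(2\log2)M/P}+o(1)$.
\end{theorem}

\begin{theorem}\label{t2}
Fix $\alpha,\beta,\eps>0$, $\Omega_h\in[0,1)$ and $\Omega_\xi\in[0,1]$. There is a randomized algorithm that achieves $\liminf_N\E q\ge1-\eps$ for the random teacher, using a number of examples and a running time polynomial in $N$. The exponent depends on the fixed parameters, including $\eps$.
\end{theorem}

Neither statement refers to the phase of the teacher. In particular the patterns can be learned far beyond the storage capacity and deep in the spin glass phase. We need no description of the Gibbs states, because given the hidden layer the visible units are independent at every temperature. Under this product measure, weak information about $H$ controls its third and fourth derivatives, which are tensors with the patterns as components. Gaussian hidden units make these tensors vanish, and the Hopfield model needs an additional entropy argument. For Theorem~\ref{t2} we also prove a property of the direct model: a typical local field $x_\mu$ has light tails up to the macroscopic scale $\sqrt N$.

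Throughout, $C$ and $c$ are positive constants that depend only on $\alpha,\beta,\Omega_h,\Omega_\xi$, and $N$ is large. Hypotheses written with $o(\cdot)$ refer to arbitrary sequences with $N\to\infty$, so that the corresponding $\eps$--$\eta$ statements follow by contradiction.

\medskip

We begin with the derivatives of the Hamiltonian. For a function on the cube let $\partial_if=\frac12(f|_{\s_i=1}-f|_{\s_i=-1})$. Let $\nabla^kf$ be the symmetric tensor with entries $\partial_{i_1}\cdots\partial_{i_k}f$, which vanish when an index is repeated. We allow a set $I$ of $O(\log N)$ \textit{pinned} sites, for which we set $\partial_i=0$. This set is empty in the proof of Theorem~\ref{t1}.

For a symmetric tensor $X$ of order $k$, let $\|X\|$ be its Euclidean norm. Let $\|X\|_\circ$ and $\|X\|_*$ be its operator and nuclear norms as an $N\times N^{k-1}$ matrix. Finally let $\|X\|_\diamond$ be the maximum of the inner product $X\cdot Q$ over symmetric $Q$ with $\|Q\|_\circ\le1$. Then
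\begin{equation}\label{norms}
\|X\|_\diamond\le\|X\|_*\le\sqrt N\|X\|,\qquad\|X\|^2\le\|X\|_\circ\|X\|_\diamond .
\end{equation}
If $y_\mu$ are the columns of a matrix $Y$ and $z_\mu$ are arbitrary tensors, then
\begin{equation}\label{kr}
\Big\|\sum_\mu y_\mu\otimes z_\mu\Big\|^2\le\|Y\|_\op^2\sum_\mu\|z_\mu\|^2 .
\end{equation}
Thus for regular $W$ the matrix with columns $e_\mu^{\otimes j}$ has operator norm at most $C$ for each $j\ge1$. It follows that $\|\sum_\mu a_\mu e_\mu^{\otimes k}\|_\circ\le C\max_\mu|a_\mu|$ for $k\ge2$.

The tensors that carry the patterns are
\begin{equation}
T_k(\s)=\sum_\mu a^{(k)}_\mu e_\mu^{\otimes k},\qquad a^{(k)}_\mu=v^{(k)}(x_\mu)|w_\mu|^k,\qquad k=3,4 .
\end{equation}
All derivatives of $v$ are bounded, so $|a^{(k)}_\mu|\le C$ and $\|T_k\|_\circ\le C_0$ for a constant $C_0$. With $t=\tanh(\delta_hx)$ we have $v'''=-2\delta_h^3t(1-t^2)$ and $v''''=\delta_h^4(1-t^2)(6t^2-2)$. These have no common zero if $\Omega_h<1$. Since $\sum_\mu x_\mu^2\le B^2N$, for each $\eps>0$ there is then $a_0=a_0(\eps)\in(0,1)$ such that, for every $\s$,
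\begin{equation}\label{nondeg}
\max\big(|a_\mu^{(3)}|,|a_\mu^{(4)}|\big)\ge a_0\quad\text{for all but $\eps P$ units }\mu .
\end{equation}

\begin{lemma}\label{lder}
Let $W$ be regular and $F=\sum_\mu\phi_\mu(x_\mu)$, where the smooth functions $\phi_\mu$ may depend on the pinned spins. Put
\[
\Phi^2=\sum_\mu\ \max_{1\le j\le8}\ \sup_{|y-x_\mu|\le1}|\phi_\mu^{(j)}(y)|^2 .
\]
Then $\|\nabla^kF\|\le C\Phi$ for $1\le k\le5$. Moreover, uniformly in $\s$,
\[
\|\nabla^kH\|^2\le CN\quad(1\le k\le5),\qquad\|\nabla^2H\|_\op\le C,\qquad\|\nabla^kH-T_k\|^2=o(N)\quad(k=3,4).
\]
\end{lemma}

\begin{proof}
For distinct unpinned indices, the entry of $\nabla^kF$ is
\[
\sum_\mu w_{i_1\mu}\cdots w_{i_k\mu}\,\E_t\,\phi_\mu^{(k)}\Big(x_\mu+\sum_lw_{i_l\mu}(t_l-\s_{i_l})\Big),
\]
with $t_l$ independent and uniform on $[-1,1]$. Expand $\phi^{(k)}_\mu$ to second order around $x_\mu$. The remainder is at most $C\omega^{k+3}\sqrt P\,\Phi$ in each entry, so its norm is at most $C\Phi N^{-1}\log^8N$. The rest is the restriction to distinct unpinned indices of a fixed linear combination of the tensors
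\[
\sum_\mu\phi_\mu^{(k+j_1+\dots+j_k)}(x_\mu)\bigotimes_{l=1}^kD_{j_l}w_\mu^{\odot(1+j_l)},\qquad j_1+\dots+j_k\le2 .
\]
Here $\odot$ denotes an entrywise power, and $D_j$ is diagonal with entries $\E_t(t-\s_i)^j$. Schur's inequality gives $\|W^{\odot j}\|_\op\le B^j$. By (\ref{kr}) each of these tensors has norm at most $C\Phi$. For $F=H$ we have $\Phi^2\le C\sum_\mu(1+x_\mu^2)\le CN$.

For $F=H$ and $k=2$, each term is a product of matrices of bounded operator norm. Deleting the diagonal and the pinned rows and columns at most doubles that norm. For $k=3,4$, the term with all $j_l=0$ is $T_k$. The other terms, and the part of $T_k$ where two given indices agree, have a factor $w_\mu^{\odot2}$ or $w_\mu^{\odot3}$ of norm at most $C\omega$. The part where a given index is pinned has a factor of norm at most $\omega\sqrt{|I|}$. Using another factor as $y_\mu$ in (\ref{kr}), all these are $o(\sqrt N)$.
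\end{proof}

The next lemma passes from the first derivative of a function to higher ones. Let $\nu$ be a product measure on the cube under which the pinned spins are constant and the others have variances $s_i>0$. Write $\hat g(S)$ for the coefficients of $g$ in the orthonormal basis $\prod_{i\in S}(\s_i-\E_\nu\s_i)/\sqrt{s_i}$, and put
\[
\mathcal N(g)=\sum_S2^{-|S|}\hat g(S)^2\le\E_\nu g^2 .
\]

\begin{lemma}\label{lint}
Let $U$ be a set of unpinned sites on which $s_i\ge\kappa$. For every $f$, every $k\in\{2,3,4\}$ and every integer $n\ge8$,
\[
\E_\nu\|\nabla^kf\|_\diamond\le2\Big(|U^c|\,\E_\nu\|\nabla^kf\|^2\Big)^{1/2}
+\Big(\frac N{\kappa^3}\Big[n^32^n\sum_{i\in U}\mathcal N(\partial_if)+\frac2n\E_\nu\|\nabla^5f\|^2\Big]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
If $Q$ is symmetric and $\|Q\|_\circ\le1$, every slice of $Q$ with one index fixed has norm at most one. Hence
\[
\|X\|_\diamond\le2|U^c|^{1/2}\|X\|+\sqrt N\|X_U\|,
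\]
where $X_U$ keeps the entries with all indices in $U$. With $(r)_l=r(r-1)\cdots(r-l+1)$, differentiating the basis functions gives
\[
\sum_{j_1,\dots,j_l}s_{j_1}\cdots s_{j_l}\,\E_\nu(\partial_{j_1}\cdots\partial_{j_l}g)^2=\sum_S(|S|)_l\,\hat g(S)^2 .
\]
For $1\le l\le3$ we have $(r)_l\le n^32^{n-r}+2(r)_4/n$, as one sees by treating $r\le n$ and $r>n$ separately. Apply this with $g=\partial_if$ and $l=k-1$, and sum over $i\in U$. This bounds $\kappa^3\E_\nu\|(\nabla^kf)_U\|^2$ by the square bracket.
\end{proof}

We also need the decomposition of $T_k$ to be stable. The argument uses a dual certificate, as in super-resolution \cite{cfg}. Distances between unit vectors are taken up to sign, so that the squared distance from $y$ to $e$ is $2(1-|y\cdot e|)$.

\begin{lemma}\label{lmass}
Let $W$ be regular, $k\in\{3,4\}$ and $|a_\mu|\le C$. Let unit vectors $y_j$ and numbers $b_j$ satisfy $\sum_j|b_j|\le CN$ and
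\[
\Big\|\sum_\mu a_\mu e_\mu^{\otimes k}-\sum_jb_jy_j^{\otimes k}\Big\|_*\le\zeta N .
\]
Then $\sum|a_\mu|\le\sum|b_j|+(C\zeta+o(1))N$. Suppose also that $\sum|b_j|\le\sum|a_\mu|+\zeta N$, and let $0<r\le1/4$. Let $\lambda_\mu$ be the total weight $|b_j|$ within distance $r$ of $e_\mu$, and $\lambda_0$ the remaining weight. Then
\[
\lambda_0+\sum_{\mu=1}^P(|a_\mu|-\lambda_\mu)_+\le(C\zeta+o(1))N/r^2 .
\]
\end{lemma}

\begin{proof}
For a unit vector $y$ put $\rho(y)=\max_\mu|y\cdot e_\mu|$. We have $\sum_\mu(y\cdot e_\mu)^2\le C$. So at most $CN^{1/4}$ units have $|y\cdot e_\mu|>N^{-1/8}$, and by (\ref{reg}) their Gram matrix has norm $1+o(1)$. Treating these and the other units separately gives
\begin{equation}\label{cube}
\sum_\mu|y\cdot e_\mu|^3\le\rho(y)+o(1).
\end{equation}
For a set $A$ of units, pair the hypothesis with $Q=\sum_{\mu\in A}\sgn(a_\mu)e_\mu^{\otimes k}$. Since $\|Q\|_\circ\le C$ and $P^2\omega^3=o(N)$,
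\begin{equation}\label{cert}
\sum_{\mu\in A}|a_\mu|\le\sum_j|b_j|\sum_{\mu\in A}|y_j\cdot e_\mu|^3+(C\zeta+o(1))N .
\end{equation}
When $A$ contains all units, (\ref{cube}) and (\ref{cert}) give the first assertion. Under the additional hypothesis they give $\sum_j|b_j|(1-\rho(y_j))\le(C\zeta+o(1))N$, which bounds $\lambda_0r^2/2$.

Now take $A=\{\mu:|a_\mu|>\lambda_\mu\}$. If $y_j$ is within $r$ of some $e_\nu$ with $\nu\notin A$, the inner sum in (\ref{cert}) is at most $\rho-\rho^3+o(1)\le2(1-\rho)+o(1)$, where $\rho=\rho(y_j)$. For the other $j$ it is at most $1+o(1)$. Thus $\sum_A|a_\mu|\le\sum_A\lambda_\mu+\lambda_0+(C\zeta+o(1))N$.
\end{proof}

\medskip

We now turn to the size of the training set. Given $h$, the visible units have a product law $\nu_h$ with means $\tanh\theta_i$ and variances $s_i=\cosh^{-2}\theta_i$, where $\theta=Wh$. Given $\s$, the hidden units have the form $h_\mu=\Omega_hx_\mu\pm\delta_h+\sqrt{\Omega_h}\,g_\mu$. So for regular $W$ there is a constant $C_1$ with
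\begin{equation}\label{theta}
\av{|\theta|^2\,\big|\,\s}\le C_1N\qquad\text{for every }\s .
\end{equation}
For $\Omega_h<1$ define $\dist(W,W')=\sqrt{2(1-q)}$. For $\Omega_h=1$ define it as $N^{-1/2}$ times the Euclidean norm of the off-diagonal part of $WW^T-W'W'^T$. Both satisfy the triangle inequality. The main step is that a single example distinguishes two distant machines with exponentially small error, whatever their phase.

\begin{proposition}\label{psep}
For every $\eps>0$ there are $t\in(0,1)$ and $\eta>0$ such that, for large $N$, all regular $W,W'$ with $\dist(W,W')\ge\eps$ satisfy
\[
\sum_\s G_W(\s)^{1-t}G_{W'}(\s)^t\le e^{-\eta N}.
\]
\end{proposition}

\begin{proof}
Let $f=H'-H$ be the difference of the Hamiltonians, and let $\psi_h(t)=\log\E_{\nu_h}\exp[t(f-\E_{\nu_h}f)]$. Call $h$ good if $|\theta|^2\le2C_1N$. We use the following concentration bound \cite[Theorem 6.7]{blm}. If $|\nabla g|\le L$ on the whole cube, then under every product measure
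\begin{equation}\label{conc}
\log\E e^{t(g-\E g)}\le Ct^2L^2\qquad(t\in\mathbb R).
\end{equation}

We claim that there is $\eta_0=\eta_0(\eps)>0$ with $\psi_h(1)\ge\eta_0N$ for all good $h$. Otherwise $\psi_h(1)=o(N)$ along some sequence of $W,W'$ and good $h$. We show that this forces $\dist(W,W')\to0$.

Write $\nu=\nu_h$. Let $J$ be a uniformly random set of sites, and put $g_i=\E_\nu[\partial_if\mid\s_J]$ for $i\notin J$. For $0<\lambda\le1/2$ define a new measure as follows. Keep the law of $\s_J$, and given $\s_J$ keep the other spins independent but shift their means by $\lambda s_i\sgn g_i$. Bounding the relative entropy of each spin by its $\chi^2$ divergence, the new measure has relative entropy at most $\lambda^2N$ with respect to $\nu$. By Lemma~\ref{lder}, the Hessian of the multilinear extension of $f$ has norm at most $C$ on $[-1,1]^N$. The Gibbs variational principle, averaged over $J$, therefore gives
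\[
\psi_h(1)\ge\lambda\,\E\sum_{i\notin J}s_i|g_i|-C\lambda^2N .
\]
Since $\lambda$ is arbitrary, $\E\sum_{i\notin J}s_i|g_i|=o(N)$.

Fix $K\ge1$ and let $U=\{i:|\theta_i|\le K,\ |\E_\nu\partial_if|\le K\}$. Then $|U^c|\le CN/K^2$, and $s_i\ge\kappa=\cosh^{-2}K$ on $U$. As $|\nabla\partial_if|\le C$, (\ref{conc}) gives $\E_\nu g_i^4\le\E_\nu(\partial_if)^4\le CK^4$ on $U$. By H\"older's inequality,
\[
\sum_{i\in U}\mathcal N(\partial_if)=2\,\E\sum_{i\in U\setminus J}g_i^2\le2\Big(\E\sum_{i\in U\setminus J}|g_i|\Big)^{2/3}(CK^4N)^{1/3}=o(N).
\]
Apply Lemma~\ref{lint}, and let $N$, $n$ and $K$ tend to infinity in this order. We get $\E_\nu\|\nabla^kf\|_\diamond=o(N)$ for $k=2,3,4$. Choose a configuration $\s$ at which all three norms are $o(N)$.

If $\Omega_h=1$, then $\nabla^2f$ is the off-diagonal part of $W'W'^T-WW^T$, and (\ref{norms}) gives $\dist(W,W')\to0$. If $\Omega_h<1$, Lemma~\ref{lder} gives $\|T_k-T_k'\|_\diamond=o(N)$ for $k=3,4$. Since $\|T_k-T'_k\|_\circ\le2C_0$, (\ref{norms}) upgrades this to $\|T_k-T'_k\|_*=o(N)$. The first part of Lemma~\ref{lmass}, with $W$ and $W'$ exchanged, supplies the additional hypothesis of its second part. Together with (\ref{nondeg}), this shows that for any $\eps',r>0$, all but $\eps'P+o(N)$ of the $e_\mu$ have some $e'_j$ within distance $r$. For small $r$ these $j$ are distinct, so $q\to1$. The claim is proved.

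By (\ref{conc}) and Lemma~\ref{lder}, $\psi_h(t)\le Ct^2N$. For a small enough fixed $t$ and all good $h$, it follows that $\psi_h(t)\le t\psi_h(1)-t\eta_0N/2$. Equivalently,
\[
\E_{\nu_h}e^{tf}\le e^{-t\eta_0N/2}\big(\E_{\nu_h}e^f\big)^t .
\]
By (\ref{theta}), $h$ is good with probability at least $1/2$ given any $\s$. Jensen's inequality now yields
\[
\av{e^{tf}}\le2\av{e^{tf}\mathbf 1_{\{h\text{ good}\}}}\le2e^{-t\eta_0N/2}\av{e^f}^t .
\]
The sum in the statement equals $\av{e^{tf}}/\av{e^f}^t$.
\end{proof}

For the Hopfield model this proposition concerns only the couplings $\xi\xi^T$. We show next that approximate couplings determine Boolean patterns at every load. The proof uses conditioning to remove correlations, an idea from \cite{mont}, and ends with an elementary form of the theorem of \cite{fkn}. We write $\xi_i$ for the rows of $\xi$, and $\mathsf S$ for Shannon entropy.

\begin{lemma}\label{lbool}
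Let $\xi$ and $\xi'$ each be uniform on $\{\pm1\}^{N\times P}$, coupled so that the pairs $Z_i=(\xi_i,\xi'_i)$ are exchangeable. If $\E(\xi_1\cdot\xi_2-\xi'_1\cdot\xi'_2)^2=o(N)$, then $\E q\to1$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$ and let $m=\lfloor\delta N\rfloor$. Let $A,A'$ consist of the first $m$ rows of $\xi,\xi'$, and let $(y,y')=Z_{m+1}$. Let $z\in\{\pm1\}^P$ minimize $|A'z-Ay|$. Then $|A'(z-y')|\le2|A'y'-Ay|=o(N)$ in probability.

Condition on $y'$, which is independent of $A'$, and fix a Boolean $z_0$ that differs from $y'$ in at least $\delta P$ places. The entries of $A'(z_0-y')$ are independent. By the Berry--Esseen theorem, each is at most $\zeta\sqrt N$ in absolute value with probability at most $C\zeta/\sqrt\delta$. The probability that half of them are this small is at most $2^m(C\zeta/\sqrt\delta)^{m/2}$, which is below $4^{-P}$ for a small fixed $\zeta$. By a union bound, $z$ differs from $y'$ in at most $\delta P$ places with probability tending to one. Hence $\mathsf S(y'\mid y,Z_{\le m})$ is at most $P$ times the binary entropy of $\delta+o(1)$. Letting $\delta\to0$ slowly and using exchangeability, we find $m_0=o(N)$ such that
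\begin{equation}\label{cs}
\mathsf S(\xi'_{m+1}\mid\xi_{m+1},Z_{\le m})=o(N)\qquad\text{uniformly in }m\ge m_0 .
\end{equation}
The same holds with $\xi$ and $\xi'$ exchanged.

The numbers $\mathsf S_m=\mathsf S(Z_{m+1}\mid Z_{\le m})$, $0\le m<N$, are nonincreasing and at most $2P\log2$. They sum to at least $NP\log2$. By (\ref{cs}) they are at most $P\log2+o(N)$ for $m\ge m_0$. Therefore $\mathsf S_m=P\log2+o(N)$ uniformly for $m_0\le m\le N/2$. The total decrease over this range is $o(N)$, so we can choose $m\ge m_0$ with $m=o(N)$ and $\mathsf S_m-\mathsf S_{m+1}=o(1)$. This difference is the mutual information of $Z_{m+1}$ and $Z_{m+2}$ given $\mathcal F=Z_{\le m}$.

Write again $(y,y')=Z_{m+1}$. By (\ref{cs}), both $y$ and $y'$ have entropy $P\log2-o(N)$ given $\mathcal F$. Put
\[
\Sigma=\E[yy^T\mid\mathcal F],\qquad\Sigma'=\E[y'y'^T\mid\mathcal F],\qquad L=\E[y'y^T\mid\mathcal F].
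\]
By exchangeability, these are conditional expectations of empirical averages over the last $N-m$ rows. Their operator norms therefore have bounded moments of all orders.

Marton's inequality \cite{marton} states that a law on $\{\pm1\}^P$ with entropy $P\log2-D$ can be coupled to the uniform law with mean Hamming distance at most $\sqrt{PD/2}$. So there is a uniform $\tilde y$, independent of $\mathcal F$, with $\E|y-\tilde y|^2=o(N)$. It follows that the bounded variable $\|\Sigma-\mathrm{Id}\|_*/P$ tends to zero in mean, and hence that $\E\|\Sigma\|^2=P+o(N)$. The same holds for $\Sigma'$.

Let $(z,z')$ be a conditionally independent copy of $(y,y')$ given $\mathcal F$. By Pinsker's inequality, $(y\cdot z,\,y'\cdot z')/\sqrt P$ has the same limit law as $(\xi_1\cdot\xi_2,\,\xi'_1\cdot\xi'_2)/\sqrt P$. That limit is $(g,g)$ with $g$ standard Gaussian. The second moments of the two coordinates are $\E\|\Sigma\|^2/P$ and $\E\|\Sigma'\|^2/P$, which tend to one, so their squares are uniformly integrable. Consequently
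\[
\E\|L\|^2=\E(y\cdot z)(y'\cdot z')=P+o(N),
\]
and
\[
\E|y'-Ly|^2=P-\E\|L\|^2+\E\operatorname{tr}L(\Sigma-\mathrm{Id})L^T=o(N).
\]
The bound on $\|L\|_\op$ then gives $\E|y'-L\tilde y|^2=o(N)$.

With probability tending to one, all but $o(N)$ rows $l$ of $L$ thus satisfy $\E_{\tilde y}(|l\cdot\tilde y|-1)^2=o(1)$. For such a row $|l|\to1$. Since $l\cdot\tilde y$ has bounded moments, also $\E_{\tilde y}(l\cdot\tilde y)^4=3|l|^4-2\sum_jl_j^4\to1$. Hence $\max_j|l_j|\to1$. Finally $L_{\mu j}=\E[e'_\mu\cdot e_j\mid\mathcal F]+o(1)$, because $m=o(N)$. Therefore $P^{-1}\E\sum_\mu\max_j|e'_\mu\cdot e_j|\to1$. The $e'_\mu$ are nearly orthogonal with probability tending to one, so no two of them are close to the same $e_j$. This gives $\E q\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
(a) We use the classical covering argument for likelihood ratios \cite{ws}. Fix a regular $W$ and $\eps'>0$, and take $t,\eta$ from Proposition~\ref{psep} for $\eps'$. The regular matrices $W'$ with $\dist(W,W')\ge\eps'$ contain a $\rho$-net in operator norm with at most $(1+2B/\rho)^{NP}$ points. Since $|u'(x)|\le|x|$, moving to the nearest net point changes $\log G_{W'}(\s)$ by at most $C\rho N$. Apply Markov's inequality to the $t$-th power of the likelihood ratio at each net point. The probability that some such $W'$ is at least as likely as $W$ is then at most
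\[
(1+2B/\rho)^{NP}e^{(C\rho-\eta)NM}.
\]
With $\rho=\eta/(2C)$ and $M\ge\gamma N$ for large $\gamma$, this is at most $e^{-N^2}$. This proves the statement on maximum likelihood.

The random teacher and a posterior sample have the same joint law with the data. Both are therefore within $\eps'$ of the maximum likelihood estimate, and so within $2\eps'$ of each other, except with probability smaller than any power of $1/N$. This completes the case $\Omega_h<1$. For $\Omega_h=1$ and $\Omega_\xi=0$, the joint law of teacher and sample is invariant under permutations of the sites. We obtain $\E(\xi_1\cdot\xi_2-\xi_1'\cdot\xi_2')^2\le C\eps'^2N$, and Lemma~\ref{lbool} gives the result for small $\eps'$.

(b) The law of the data depends only on $\xi\xi^T$. Rescale the columns of the student's output to length $\sqrt N$, and call the result $\hat\xi$. Let $m=\lfloor\min(N,P)/2\rfloor$, and let $r_i$ be the distance of the row $\xi_i$ from the span of the preceding rows. This is a function of $\xi\xi^T$. By concentration of the distance to a subspace \cite[Corollary 3.1]{rv}, with probability tending to one $r_i^2\ge P/4$ for all $i\le m$. Let $\mathcal E$ be the event that this holds and that $\|\xi-\hat\xi\Pi\|^2\le3\eps NP$ for some signed permutation $\Pi$. Then $\Pr(q\ge1-\eps)\le\Pr(\mathcal E)+o(1)$.

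Run the same student on a teacher with Gaussian weights. Given $\xi\xi^T$, $\hat\xi$ and the preceding rows, $\xi_i$ is then uniform on a sphere of radius $r_i$ in an affine space of dimension at least $P/2$. On $\mathcal E$, at least $m/2$ of the first $m$ rows have squared error at most $C\eps P$. For a given $\Pi$ and small $\eps$, each row does so with conditional probability at most $(C\eps)^{P/5}$. So $\mathcal E$ has Gaussian probability
\[
p\le2^PP!\,2^m(C\eps)^{mP/10}.
\]
As $\Omega_\xi>0$, the true law of $\xi$ has relative entropy at most $CNP$ with respect to the Gaussian law. Hence $\Pr(\mathcal E)\le(CNP+\log2)/\log(1/p)\le1/2$ for a small constant $\eps$. We may take $\eps_0=\eps/2$.

(c) Let $Y=\max_\pi\sum_\mu|\xi^\mu\cdot e'_{\pi(\mu)}|$, where $\xi^\mu$ are the patterns. For fixed $W'$ we have $\E e^{tY}\le2^PP!\,e^{t^2P/2}$. The mutual information between $\xi$ and $W'$ is at most $MN\log2$. The Gibbs variational principle, optimized over $t$, gives
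\[
(\E Y)^2\le2P\big[MN\log2+\log(2^PP!)\big].
\]
For a regular teacher $q=Y/(P\sqrt N)+o(1)$, and the claim follows.
\end{proof}

\medskip

The students in Theorem~\ref{t1} are not efficient as they stand. To obtain an algorithm we replace $v$ by a polynomial, which makes the fit convex. Polynomial approximation was applied to RBMs in \cite{gkk}, where the $\ell_1$ condition bounds the local fields. Here the fields can be as large as $\sqrt N$, and in the retrieval phase some of them are. Replica theory divides the patterns into condensed and non-condensed ones \cite{ags}, and for the Hopfield model at small load the overlaps have been analysed rigorously \cite{bg}. We prove a form of this division at every load and temperature. From now on $\Omega_h<1$.

\begin{proposition}\label{pgap}
For every $\eps>0$ there is $R\ge1$ such that, for large $N$ and each $\mu$, with probability at least $1-\eps$ over the teacher,
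\begin{equation}\label{gap}
\av{e^{2|x_\mu|}\,\mathbf 1_{\{|x_\mu|\le\sqrt N/R\}}}\le R .
\end{equation}
\end{proposition}

The idea is that a field of intermediate size on one pattern could be shared among many new patterns, and the term $v$ rewards this sharing. If such fields were likely, new patterns would raise the free energy by more than they can.

\begin{proof}
Take $\mu=P$, and extend the patterns to an infinite independent sequence. Let $Z_j$ and $\av{\cdot}_j$ be the partition function and Gibbs average for the first $j$ patterns. Since $u\ge0$, we have $Z_j\ge Z_{j-1}$. If $\Omega_h=0$, a direct cavity bound like that of \cite{ck} suffices:
\[
\E\av{e^{2|x_P|}}\le\E\av{e^{3|x_P|}}_{P-1}\le2e^{9\beta/2}.
\]

Suppose that $0<\Omega_h<1$. Let $\E'$ average over the patterns with index at least $P$, and put
\[
\Psi(y)=\log\av{e^{y\cdot\s}}_{P-1},\qquad\Delta_K=\E'\log(Z_{P-1+K}/Z_{P-1})\ge0 .
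\]
Jensen's inequality gives $\log(Z_j/Z_{j-1})\le\av{u(x_j)}_j\le\frac12\av{x_j^2}_j$. By symmetry among the patterns, the mean of the last term is at most $N\E\|(w_1,\dots,w_j)\|_\op^2/(2j)$. Hence
\begin{equation}\label{chem}
\E\Delta_K\le CK\qquad(1\le K\le N).
\end{equation}

For all $s$ and $x$,
\[
u(x)\ge\tfrac12\Omega_hx^2+\delta_hx-\log2\ge sx-\frac{(s-\delta_h)^2}{2\Omega_h}-\log2 .
\]
Applying this to each of the $K$ new patterns gives
\[
\Delta_K\ge\E'\Psi\Big(s\sum_{j=P}^{P-1+K}w_j\Big)-K\Big[\frac{(s-\delta_h)^2}{2\Omega_h}+\log2\Big].
\]
Take $s=z/\sqrt K$ with $z>0$. The argument of $\Psi$ and the vector $zw_P$ both have independent entries. Their first three moments agree, and their fourth moments are at most $Cz^4/N^2$. The fourth derivative of $\Psi$ in one coordinate is a cumulant of a Boolean variable, and so is bounded. Replacing the entries one at a time, we obtain
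\begin{equation}\label{star}
\E'\Psi(zw_P)\le\frac{z^2}{2\Omega_h}-\delta_hz\sqrt K+\Delta_K+CK+\frac{Cz^4}N .
\end{equation}

For $2^j\le z<2^{j+1}$ we use
\[
K=K_j=\lceil4^j/L_j^2\rceil,\qquad L_j=\min(2^j,2^{-j}\sqrt N)^{1/2}.
\]
Fix a large $L$ and consider the scales with $L_j\ge L$. On these, $K_j\le N$ and $\sum_j1/L_j\le C/L$. The gain $\delta_hz\sqrt{K_j}$ in (\ref{star}) is at least $\delta_h4^j/L_j$. The last term is at most $C4^j/L_j^4$, which is below a quarter of $\delta_h4^j/L_j$ for large $L$. By (\ref{chem}) and Markov's inequality, $\Delta_{K_j}+CK_j$ exceeds such a quarter with probability at most $C/L_j$. Since $L_j\le2^{j/2}$, with probability at least $1-C/L$ we have
\[
\E'\Psi(zw_P)\le\frac{z^2}{2\Omega_h}-2cz^{3/2}\qquad\text{for all }2L^2\le z\le\sqrt N/L^2 .
\]

The variable $\Psi(zw_P)$ is $z\sqrt{\beta/N}$-Lipschitz in each entry of the $P$-th pattern. The martingale bound for independent sub-Gaussian entries shows that it exceeds its $\E'$-mean by $y$ with probability at most $e^{-y^2/(4\beta z^2)}$. Take $y=cz^{3/2}$, and sum over the values $z=\Omega_ht$ in the above range with $t$ an integer. Except on an event whose probability tends to zero as $L\to\infty$, for all these $t$,
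\[
G_W(t\le x_P<t+1)\le\exp\big[u(t+1)-\Omega_ht^2+\Psi(\Omega_htw_P)\big]\le\exp\big[Ct-c(\Omega_ht)^{3/2}\big].
\]
The first inequality uses $Z_P\ge Z_{P-1}$ and Chernoff's bound under $\av{\cdot}_{P-1}$. The symmetry $\s\to-\s$ covers negative fields. Multiplying by $e^{2(t+1)}$ and summing proves (\ref{gap}) for a large enough $R=R(L)$.
\end{proof}

Macroscopic fields remain, but they can be recognized from $O(\log N)$ spins. We therefore let the coefficients of the polynomial depend on that many spins. Pin the sites $I=\{1,\dots,\lceil D\log N\rceil\}$, and let $V$ be the span of the monomials $\prod_{i\in S}\s_i$ with $|S\setminus I|\le d$. Its dimension is at most $2^{|I|}(N+1)^d$, which is polynomial in $N$.

\begin{lemma}\label{lapp}
For every $\eta>0$ there are $d$ and $D$ such that, for large $N$ and with probability at least $1-\eta$, the teacher is regular and some $F_0\in V$ satisfies
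\[
\max_\s|F_0|\le N^{d+1},\qquad\av{\|\nabla^k(F_0-H)\|^2}\le\eta N\quad(1\le k\le5).
\]
\end{lemma}

\begin{proof}
Let $\eps>0$ be small, and take $R$ from Proposition~\ref{pgap}. Let $\mathcal G$ be the set of units that satisfy (\ref{gap}), so that $\E|\mathcal G^c|\le\eps P$.

The functions $x^je^{-|x|}$ span a dense subspace of $C_0(\mathbb R)$. Indeed, if a finite signed measure annihilates them, its product with $e^{-|x|}$ has a Fourier transform that is analytic in a strip and has all derivatives zero at the origin. Approximating $v^{(8)}e^{-|x|}$ and integrating eight times from zero, we find a polynomial $p$, of degree at most some $d\ge2$, with
\[
|(p-v)^{(j)}(x)|\le\sqrt{\eps/R}\;e^{|x|}\qquad(0\le j\le8).
\]

Put $\hat x_\mu=(N/|I|)\sum_{i\in I}w_{i\mu}\s_i$. Let $\mathcal B$ be the event that $|\hat x_\mu-x_\mu|>\sqrt N/(4R)$ for some $\mu$. Under the joint law of the teacher and $\s$, the variables $z_i=\xi^\mu_i\s_i$ are exchangeable. Given their unordered values, those indexed by $I$ are a sample without replacement. Hoeffding's comparison with sampling with replacement \cite[Theorem 4]{hoeff} bounds the conditional moment generating function of $\sum_{i\in I}(z_i-\bar z)$ by
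\[
\Big(\frac1N\sum_ie^{\lambda(z_i-\bar z)}\Big)^{|I|}\le\Big(1+\frac{\lambda^2}N\sum_ie^{|z_i-\bar z|}\Big)^{|I|},\qquad|\lambda|\le1,
\]
where $\bar z$ is the mean of all the $z_i$. Since $|z_i|=|\xi_i^\mu|$, the last average is at most $C$ except with probability smaller than any power of $1/N$. By Chernoff's bound, $\mathcal B$ has probability at most $N^{-d-1}$ if $D$ is large enough.

Let $A=\{\mu:|\hat x_\mu|>\sqrt N/(2R)\}$, which depends on $\s$ only through the pinned spins. Define
\[
F_0=\frac{\Omega_h}2\sum_\mu x_\mu^2+\sum_{\mu\in\mathcal G\setminus A}p(x_\mu)\in V .
\]
For regular $W$ we have $|x_\mu|\le B\sqrt N$, which gives the bound on $|F_0|$. The difference $F_0-H$ has the form in Lemma~\ref{lder}, with $\phi_\mu=p-v$ on $\mathcal G\setminus A$ and $\phi_\mu=-v$ elsewhere. Outside $\mathcal B$ we have $|A|\le16B^2R^2$, and $|x_\mu|\le\sqrt N/R$ for $\mu\notin A$. There
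\[
\Phi^2\le C\big(|\mathcal G^c|+R^2\big)+\frac{C\eps}R\sum_{\mu\in\mathcal G}e^{2|x_\mu|}\mathbf 1_{\{|x_\mu|\le\sqrt N/R\}} .
\]
On $\mathcal B$ we use $\Phi^2=O(N^{d+1})$. Thus the mean of $\av{\Phi^2}$ over regular teachers is at most $C\eps N$. Markov's inequality with $\eps=c\eta^2$ completes the proof.
\end{proof}

The student fits an element of $V$ by predicting each spin from the others, as in pseudo-likelihood \cite{besag} and interaction screening \cite{vuff}. Since our predictors are unbounded, we use a loss with quadratic growth. Let
\[
\ell(0)=0,\qquad\ell'(t)=t-t\coth t,
\]
so that $0<\ell''<2$. Given the other spins, an unpinned $\s_i$ has mean $\tanh a$ with $a=\partial_iH$. The conditional risk $r(b)=\E\,\ell(\s_ib)$ satisfies
\[
r'(b)=b-b\coth b\,\tanh a=(b-a)\frac{\shc(b-a)}{\shc(b)\cosh a},\qquad\shc(t)=\frac{\sinh t}t .
\]
The function $\log\shc$ is $1$-Lipschitz, so the fraction lies between $1/(2\cosh^2a)$ and $2$. Therefore, for all real $a$ and $b$,
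\begin{equation}\label{loss}
\frac{(b-a)^2}{4\cosh^2a}\le r(b)-r(a)\le(b-a)^2 .
\end{equation}

The algorithm has five steps. Reading weights from derivative tensors is familiar for feedforward networks \cite{jsa}, and steps 2 and 3 adapt the spectral truncation and random contraction of \cite{mss}. The parameters are chosen in the following order: a small $\eps$, then $r=\eps$ and $a_0$ from (\ref{nondeg}), then $\zeta=\eps r^2a_0$, then a sufficiently small $\eta$, and finally $d,D$ from Lemma~\ref{lapp}. Each minimization is carried out up to an additive error of one. Steps 2--4 are run for both $k=3$ and $k=4$.

\begin{enumerate}
\item Among the $F\in V$ whose coefficient vector has norm at most $N^{d+1}$, minimize the training average of
\[
\mathcal L(F;\s)=\sum_{i\notin I}\ell(\s_i\partial_iF)+\eta\sum_{j=3}^5\|\nabla^jF\|^2 .
\]
Then draw one fresh example $\s$.
\item Minimize $\|X-\nabla^kF(\s)\|^2$ over symmetric tensors $X$ with $\|X\|_\circ\le C_0$.
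\item Draw $\lceil N^{1+\zeta^{-12}}\rceil$ independent standard Gaussian tensors $g$ of order $k-2$. For each, contract $X$ with $g$ to get a symmetric matrix $X[g]$. Record a unit eigenvector $y_j$ for its eigenvalue of largest modulus.
\item Minimize $\|X-\sum_jb_jy_j^{\otimes k}\|_*+\zeta\sum_j|b_j|$ over the numbers $b_j$.
\item Merge the two lists, giving $y_j$ the weight $|b_j|$. Call a listed vector \textit{heavy} if the weight within distance $2r$ of it is at least $a_0/2$. Greedily select a maximal set of heavy vectors at mutual distances greater than $6r$. Discard or add arbitrary unit vectors to return exactly $P$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t2}]
Steps 1, 2 and 4 are convex programs whose dimensions, Lipschitz constants and solution norms are polynomially bounded. The ellipsoid method solves them in polynomial time. In step 1, $\mathcal L$ is polynomially bounded and Lipschitz on a ball of polynomial radius and dimension. By Hoeffding's inequality and a net, polynomially many examples make its training average uniformly accurate to within one, with probability tending to one.

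Work on the event of Lemma~\ref{lapp}. By Parseval's identity $F_0$ is admissible, so $\av{\mathcal L(F)}\le\av{\mathcal L(F_0)}+3$. With $f=F-H$, (\ref{loss}) and Lemma~\ref{lder} give
\begin{equation}\label{fit}
\sum_{i\notin I}\av{\frac{(\partial_if)^2}{\cosh^2\partial_iH}}\le C\eta N,\qquad\av{\|\nabla^jf\|^2}\le CN\quad(j=3,4,5).
\end{equation}
The constants do not depend on $\eta$, $d$ or $D$. By the law of total variance, the mean of $s_i=\cosh^{-2}\theta_i$ given all spins but $\s_i$ is at most $\cosh^{-2}\partial_iH$. Since $\partial_if$ does not depend on $\s_i$, we get $\sum_i\av{s_i(\partial_if)^2}\le C\eta N$.

Apply Lemma~\ref{lint} to the law of $\s$ given $h$ and the pinned spins, with $U=\{i\notin I:|\theta_i|\le K\}$ and $\kappa=\cosh^{-2}K$. Average using (\ref{theta}), (\ref{fit}) and the Cauchy--Schwarz inequality. For $k=3,4$ this gives
\[
\frac1N\av{\|\nabla^kf\|_\diamond}\le\frac CK+C\Big(\frac{n^32^n\eta}{\kappa^4}+\frac1{n\kappa^3}\Big)^{1/2}+o(1).
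\]
Choosing $K$, then $n$, then $\eta\le\eps$ makes this as small as we wish. By Lemma~\ref{lder} and Markov's inequality, we can thus ensure that with probability at least $1-C\eps$,
\[
\|\nabla^kF(\s)-T_k(\s)\|_\diamond\le\zeta^{15}N\qquad(k=3,4).
\]
Work on this event. Fix $k$ and write $T=T_k(\s)=\sum_\mu a_\mu e_\mu^{\otimes k}$.

The tensor $T$ is admissible in step 2. Expanding the square there gives
\[
\|X-T\|^2\le2\big(\nabla^kF(\s)-T\big)\cdot(X-T)+1\le C\zeta^{15}N .
\]
Let $z_\mu=e_\mu^{\otimes(k-2)}$. The matrix with columns $z_\mu$ has bounded norm, so $\sum_\mu\|(X-T)[z_\mu]\|^2\le C\zeta^{15}N$. By (\ref{reg}), $\|T[z_\mu]-a_\mu e_\mu e_\mu^T\|_\op\le C\omega$. Hence all but $C\zeta^3N$ units satisfy
\[
\|X[z_\mu]-a_\mu e_\mu e_\mu^T\|_\op\le2\zeta^6 .
\]

Consider such a unit with $|a_\mu|\ge\zeta^3$. In step 3 write $g=tz_\mu+g'$, where $t$ is a standard Gaussian independent of $g'$. For symmetric $N\times N$ matrices $X_J$ and independent standard Gaussians $g_J$, one has $\E\|\sum_Jg_JX_J\|_\op\le(2\log(2N)\|\sum_JX_J^2\|_\op)^{1/2}$ \cite{tropp}. For the slices of $X$, $\|\sum_JX_J^2\|_\op=\|X\|_\circ^2$. By Jensen's inequality the same bound holds for $X[g']$. So $\|X[g']\|_\op\le C\sqrt{\log N}$ with probability at least $1/2$. Independently, $t\ge\zeta^{-6}\sqrt{\log N}$ with probability at least $N^{-\zeta^{-12}}$. When both occur,
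\[
\|X[g]/t-a_\mu e_\mu e_\mu^T\|_\op\le C\zeta^6,
\]
and the recorded eigenvector is within $C\zeta^3$ of $e_\mu$. Except with probability $Pe^{-N/2}$, this happens at least once for every unit under consideration.

In step 4, one candidate puts the coefficient $\pm a_\mu$ on one such eigenvector for each of these units. Since $\|y^{\otimes k}-e^{\otimes k}\|_*\le k|y-e|$ for unit vectors, its objective is at most $C\zeta^3N+\zeta\sum_\mu|a_\mu|$. The computed coefficients therefore satisfy
\[
\sum_j|b_j|\le\sum_\mu|a_\mu|+C\zeta^2N,\qquad\Big\|T-\sum_jb_jy_j^{\otimes k}\Big\|_*\le C\zeta N .
\]
Apply Lemma~\ref{lmass} for $k=3,4$, together with (\ref{nondeg}) and $\zeta=\eps r^2a_0$. The weight farther than $r$ from every pattern is at most $C\eps a_0N$. Also, all but $C\eps N$ patterns have weight at least $a_0/2$ within distance $r$.

Each of the latter patterns has a heavy vector within $r$, and so a selected vector within $7r$. For small $r$ these selected vectors are distinct. Conversely, at most one selected vector lies within $3r$ of any given pattern. The balls of radius $2r$ around the other selected vectors are disjoint, and contain only vectors farther than $r$ from every pattern. There are thus at most $C\eps N$ of them, and step 5 discards at most that many vectors. We conclude that $q\ge1-C\eps$ with probability at least $1-C\eps$. Rescaling $\eps$ proves the theorem.
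\end{proof}

\medskip

For these machines, the priors alone decide whether an extensive set of patterns can be learned to any prescribed overlap. Load and temperature affect the cost of learning, and the teacher need not be able to retrieve the patterns that the student finds. Several questions remain open. We have not located the detectability threshold in $M/N$, nor shown that the overlap vanishes exactly below a positive value of this ratio. The exponent in Theorem~\ref{t2} is large and grows as $\eps\to0$. For the standard Hopfield model we have proved that order $N$ examples suffice, but we have no efficient algorithm. It would also be useful to treat soft visible units, and examples drawn from a metastable state rather than from equilibrium.

\end{document}
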